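\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\Img}{\mathrm{Im}}
\newcommand{\atp}{\mathrm{atp}}

\begin{document}

\title{A Short Parity-Based Proof of the Expressivity Hierarchy for GNN Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Pal's expressivity hierarchy for Graph Neural Networks (GNNs). It states that the Weisfeiler-Lehman (WL), homomorphism, graph isomorphism and Subpopulation Boolean Isomorphism (SBI) invariants strictly increase in power, and that SBI is strictly stronger than biconnectivity. The proof covers every WL dimension $k$ and every pattern family of bounded treewidth that properly contains the graphs of treewidth at most $k$. In this generality the hard step is a theorem of Neuen, whose earlier proofs go through pursuit games or the Seymour-Thomas duality between treewidth and havens. We use neither. An inconsistent system of parity equations directly gives a relaxed tree decomposition of the pattern, and one pass down the tree repairs it. The only outside tools are elementary linear algebra and polynomial interpolation.
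\end{abstract}

\section{Introduction}
The expressive power of a Graph Neural Network is usually measured against a graph invariant: one asks whether the network separates the inputs that the invariant separates. The first such yardstick was the Weisfeiler-Lehman test \cite{xu,morris}, and later ones use biconnectivity \cite{bic} or homomorphism counts from a family of patterns \cite{beyond}. With fair graph learning in mind, Pal \cite{pal} added the SBI invariant, which records a collection of node subsets as a Boolean function. The main result of that paper \cite[Theorem 4]{pal} places these invariants in a strict hierarchy with SBI at the top.

The comparisons involving SBI are immediate once the definitions are fixed. The work lies in showing that homomorphism counts sit strictly between $k$-WL and isomorphism, and for this \cite{pal} appeals to the literature. Both separations follow from one statement, due to Neuen \cite{neuen}: if a graph $F$ has treewidth greater than $k$, then the homomorphism counts from graphs of treewidth at most $k$ do not determine the count from $F$.

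In this work we prove that statement, and then the whole hierarchy, from the definitions. The usual approach extracts from the large treewidth of $F$ an obstruction, such as a haven or an escape strategy for a robber. We argue in the opposite direction. If a pattern $L$ separates the two standard parity graphs built on $F$, then each edge of $F$ is represented by an odd number of edges of $L$. At each node of a tree decomposition of $L$, we point that edge of $F$ in a direction holding an odd number of its representatives. Two adjacent nodes cannot point at each other, since two odd numbers have an even sum. This is enough to decompose $F$ on the same tree, with no increase in width.

\section{Related Work and Background}
\subsection{Homomorphism Counts and the WL Test.}
Lov\'asz \cite{lovasz} proved that the counts from all patterns determine a graph up to isomorphism. Dvo\v{r}\'ak \cite{dvorak} and Dell, Grohe and Rattan \cite{dgr} proved that the patterns of treewidth at most $k$ have exactly the power of $k$-WL. We need only one direction of this equivalence. We prove it as Theorem~\ref{thm:wl}, by the gluing and interpolation argument of \cite{dvorak} (see also \cite{grs}), and claim no novelty for it. Zhang et al.\ \cite{beyond} determined the pattern families of several GNN architectures, and these are the families to which \cite{pal} refers.

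\subsection{Parity Constructions.}
The graphs we use descend from those of Cai, F\"urer and Immerman \cite{cfi}, in the form used by F\"urer \cite{furer} and Roberson \cite{roberson}. Counting homomorphisms into them by linear equations is Roberson's method, and the certificate of inconsistency in our proof is essentially his \emph{weak oddomorphism}.

Neuen's proof \cite{neuen} combines Roberson's theory with the bijective pebble game, its equivalence with homomorphism counts, and the cops-and-robber theorem of Seymour and Thomas \cite{st}. The closest earlier work, and the simplest proof we know of, is that of Neuen and Seppelt \cite[Theorem 4.1]{ns}. It also works with the images of bags under an oddomorphism, and it removes the pebble game. It still takes from \cite{st} the theorem that large treewidth yields a haven. Jim\'enez et al.\ \cite{jmqy} give an elementary argument for complete graphs $F$. That case suffices for the second step of the hierarchy, but not for the first step with a general pattern family.

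\subsection{Relaxed Tree Decompositions.}
Repairing a relaxed decomposition by local exchanges is an idea of Robertson and Seymour \cite{gmx}. It was carried over to treewidth by Mazoit and Nisse \cite{mn} and developed in \cite{amnt,adler,af}. Our pointer systems are a variant of the search-trees of \cite{mn} and the pre-tree decompositions of \cite{af}, and Theorem~\ref{thm:repair} is a short form of their exchange argument. In those two papers the relaxed decomposition comes from a strategy in a search game. The step we believe to be new is to read it directly from the parity certificate, which makes games and havens unnecessary.

\section{Preliminaries}
Graphs are finite, simple and nonempty, and $k\ge1$ is an integer. We write $E(v)$ for the set of edges at a vertex $v$, and $[P]$ for the truth value, $0$ or $1$, of a statement $P$. A homomorphism $L\to G$ is a map of vertices that sends edges to edges, and $\hom(L,G)$ is the number of such maps.

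A \emph{tree decomposition} of a graph is a tree $T$ with a set of vertices, called a bag, at each node. Each edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the least possible width. Let $\mathcal T_k$ be the class of graphs of treewidth at most $k$. A graph is in $\mathcal T_k$ if all its components are. Also $K_{k+2}\notin\mathcal T_k$, because pairwise intersecting subtrees of a tree have a common node.

For a tuple $x$ of vertices, $\atp(x)$ records which entries are equal and which are adjacent. Let $x^{i,y}$ be $x$ with its $i$th entry replaced by $y$. The $k$-WL test colors the tuples $x\in V^k$ by $c_0(x)=\atp(x)$ and
\begin{align*}
d_r(x,y)&=\bigl(\atp(x,y),c_r(x^{1,y}),\dots,c_r(x^{k,y})\bigr),\\
c_{r+1}(x)&=\bigl(c_r(x),\{\!\{d_r(x,y):y\in V\}\!\}\bigr),
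\end{align*}
where double braces denote a multiset. As in the proof in \cite{pal}, the dimension is indexed so that $k$-WL corresponds to treewidth $k$.

\section{Parity Constraints and Homomorphism Expressivity}
This section proves the two facts about homomorphism counts on which the hierarchy rests. We begin with the relaxed decompositions.

\begin{definition}[Pointer System]
Let $C$ be a graph without isolated vertices and let $T$ be a tree. A \emph{pointer system} assigns to each node $t$ of $T$ and each edge $e$ of $C$ a node $p_t(e)$, which is $t$ or a neighbor of $t$. We require that adjacent nodes $s,t$ never have both $p_s(e)=t$ and $p_t(e)=s$. The \emph{bag} $X_t\subseteq V(C)$ is defined by the rule that $v\notin X_t$ if and only if $p_t$ sends all of $E(v)$ to a single neighbor of $t$.
\end{definition}

\begin{theorem}\label{thm:repair}
If $C$ has a pointer system on $T$ with bags of size at most $k+1$, then $C$ has a tree decomposition on $T$ of width at most $k$.
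\end{theorem}

\begin{proof}
Among the systems on $T$ with bags of size at most $k+1$, call those that minimize $\sum_t|X_t|$ \emph{optimal}, and take one. For $A\subseteq E(C)$, let $\partial A$ be the set of vertices incident both with an edge in $A$ and with an edge outside $A$.

Let $s,t$ be adjacent nodes. The sets $A=p_s^{-1}(t)$ and $B=p_t^{-1}(s)$ are disjoint, and $\partial B\subseteq X_t$. To \emph{align $t$ with $s$}, reset $p_t(e)=s$ for every $e\notin A$. The result is a pointer system in which, for every $e$,
\begin{equation}\label{eq:exact}
\text{exactly one of } p_s(e)=t,\ \ p_t(e)=s \text{ holds.}
\end{equation}
Only the bag at $t$ can change, and the new bag satisfies
\[
X_t'\subseteq\partial A\cup(X_t\setminus\partial B).
\]
Indeed, let $v\in X_t'\setminus\partial A$. If $E(v)$ avoided $A$, it would now be sent entirely to $s$, so $E(v)\subseteq A$. The pointers of these edges are unchanged and none of these edges is in $B$. Hence $v\in X_t\setminus\partial B$.

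It follows that $|X_t'|\le|X_t|+|\partial A|-|\partial B|$. Optimality gives $|\partial A|\ge|\partial B|$, and exchanging the roles of $s$ and $t$ gives the reverse inequality. So $|X_t'|\le|X_t|$, and \emph{every alignment preserves optimality}.

Now root $T$ and align each non-root node with its parent, treating parents before children. Once $t$ is aligned with its parent $s$, neither $p_s$ nor $p_t$ changes again. We end with an optimal system satisfying \eqref{eq:exact} on every edge of $T$.

Fix $e\in E(C)$. Each edge of $T$ carries exactly one pointer of $e$, and $T$ has one more node than it has edges. So exactly one node $\tau(e)$ points to itself. A walk along the pointers never turns back, so it leads from any node to $\tau(e)$. Therefore $v\notin X_t$ if and only if the nodes $\tau(e)$, $e\in E(v)$, all lie in one component of $T-t$. In other words, the nodes whose bags contain $v$ form the smallest subtree containing these $\tau(e)$. In particular $X_{\tau(e)}$ contains both ends of $e$, and the bags form a tree decomposition.
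\end{proof}

We can now prove Neuen's theorem directly.

\begin{theorem}\label{thm:parity}
For every graph $F\notin\mathcal T_k$ there are graphs $G_0,G_1$ such that $\hom(F,G_0)\ne\hom(F,G_1)$, while $\hom(L,G_0)=\hom(L,G_1)$ for all $L\in\mathcal T_k$.
\end{theorem}

\begin{proof}
Choose a component $C\notin\mathcal T_k$ of $F$ and a vertex $w$ of $C$. For $b\in\mathbb F_2$, the vertices of $G_b$ are the pairs $(v,x)$ with
\[
v\in V(F),\qquad x\in\mathbb F_2^{E(v)},\qquad \sum_{e\in E(v)}x_e=b\,[v=w].
\]
Join $(u,x)$ to $(v,y)$ when $uv\in E(F)$ and $x_{uv}=y_{uv}$.

\textbf{Part 1: Counting.} A homomorphism $L\to G_b$ is the same as a homomorphism $\varphi:L\to F$ together with a solution over $\mathbb F_2$ of
\begin{align}
\sum_{e\in E(\varphi(a))}x_{a,e}&=b\,[\varphi(a)=w] && (a\in V(L)),\label{eq:v}\\
x_{a,\varphi(aa')}+x_{a',\varphi(aa')}&=0 && (aa'\in E(L)).\label{eq:e}
\end{align}
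For $b=0$ the system is homogeneous. For $b=1$ it has either the same number of solutions or none, and in the latter case we call $\varphi$ \emph{inconsistent}. Thus $\hom(L,G_0)\ne\hom(L,G_1)$ if and only if some $\varphi:L\to F$ is inconsistent.

The identity $F\to F$ is inconsistent: each variable occurs twice, so all the equations add up to $0=1$. This proves the first assertion. For the second, suppose that $L\in\mathcal T_k$ and that $\varphi:L\to F$ is inconsistent. We derive the contradiction $C\in\mathcal T_k$.

\textbf{Part 2: The certificate.} By linear algebra, some of the equations add up to $0=1$. Let these be \eqref{eq:v} for $a\in O\subseteq V(L)$ and \eqref{eq:e} for $aa'\in M\subseteq E(L)$. Let $M_e$ be the set of edges in $M$ that $\varphi$ maps to $e$. As the variable $x_{a,e}$ cancels, the number of edges of $M_e$ at $a$ has parity $[a\in O]$. If $e\in E(v)$, each edge of $M_e$ has exactly one end in $\varphi^{-1}(v)$. Hence, for all $e\in E(v)$ and $U\subseteq\varphi^{-1}(v)$,
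\begin{equation}\label{eq:par}
\#\{\text{edges of $M_e$ meeting }U\}\equiv|O\cap U|\pmod 2 .
\end{equation}
Taking $U=\varphi^{-1}(v)$ shows that $|M_e|$ has the same parity for all $e\in E(v)$. For $v=w$ this parity is odd, because the right-hand sides add up to $1$. Since $C$ is connected, $|M_e|$ is odd for every $e\in E(C)$.

\textbf{Part 3: The pointers.} Take a tree decomposition of $L$ with tree $T$ and bags $Y_t$ of size at most $k+1$, and number the nodes of $T$. Place each edge of $L$ at one node whose bag contains it. Its \emph{direction} from a node $t$ is $t$ if it is placed at $t$, and otherwise the neighbor of $t$ on the path to its place. For $e\in E(C)$, let $p_t(e)$ be the lowest-numbered direction from $t$ taken by an odd number of edges of $M_e$. There is one, since $|M_e|$ is odd.

If $p_s(e)=t$ and $p_t(e)=s$ for adjacent $s,t$, then each component of $T-st$ would hold an odd number of edges of $M_e$, and $|M_e|$ would be even. So $p$ is a pointer system for $C$.

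We claim that its bags satisfy $X_t\subseteq\varphi(Y_t)$. Let $v\in V(C)\setminus\varphi(Y_t)$. Each $a\in\varphi^{-1}(v)$ occurs in the bags of just one component of $T-t$, and not in $Y_t$. For a neighbor $r$ of $t$, let $U_r$ consist of those $a$ for which this component contains $r$. For $e\in E(v)$, no edge of $M_e$ has direction $t$, and those with direction $r$ are exactly those meeting $U_r$. By \eqref{eq:par}, the parity of their number does not depend on $e$. So $p_t$ sends all of $E(v)$ to one neighbor of $t$, and $v\notin X_t$.

Thus $|X_t|\le k+1$ for all $t$, and Theorem~\ref{thm:repair} gives $C\in\mathcal T_k$.
\end{proof}

The second fact passes from homomorphism counts to WL colors.

\begin{theorem}\label{thm:wl}
If $\hom(L,G)=\hom(L,H)$ for all $L\in\mathcal T_k$, then $G$ and $H$ have the same $k$-WL color histogram in every round.
\end{theorem}

\begin{proof}
For $m\in\{k,k+1\}$ let $\Omega_m$ be the disjoint union of $V(G)^m$ and $V(H)^m$. A \emph{rooted pattern} is a graph $L$ with a tuple $z\in V(L)^m$, repetitions allowed, whose entries lie in one bag of a tree decomposition of width at most $k$. It defines a function on $\Omega_m$, whose value at $x$ is the number of homomorphisms from $L$ to the graph containing $x$ that send $z$ to $x$. Let $R_m$ be the real span of these functions.

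Patterns in which every vertex is a root give the functions $1$, $[x_i=x_j]$ and $[x_i\text{ is adjacent to }x_j]$. The space $R_m$ is also closed under products. To multiply two pattern functions, take disjoint copies of the patterns, identify corresponding roots, merge parallel edges, and join the two root bags by a tree edge. This gives a rooted pattern for the product, unless a loop arises, in which case the product is zero.

Call a map on $\Omega_m$ \emph{expressible} if the indicator of each of its fibers lies in $R_m$. Every $g\in R_m$ is expressible: it takes finitely many values, so these indicators are polynomials in $g$. A finite tuple of expressible maps is expressible, by taking products. In particular $\atp$ and $c_0$ are expressible.

Suppose that $c_r$ is expressible. Then so is $(x,y)\mapsto c_r(x^{i,y})$ on $\Omega_{k+1}$: add an isolated root to each pattern for the unused coordinate $x_i$, and reorder the roots. Hence $d_r$ is expressible. Summing over $y$ maps $R_{k+1}$ into $R_k$, since it just drops the last entry of $z$. So the multiplicity of any given value in $\{\!\{d_r(x,y):y\in V\}\!\}$ is a function in $R_k$, and $c_{r+1}$ is expressible.

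By induction, the indicator of every color lies in $R_k$. Its sums over $V(G)^k$ and over $V(H)^k$ are the same linear combination of the counts $\hom(L,G)$ and $\hom(L,H)$, respectively, with $L\in\mathcal T_k$. They are therefore equal.
\end{proof}

\section{The Expressivity Hierarchy}
We now state the invariants of \cite{pal} and prove the hierarchy.

\begin{definition}[Invariants]
An \emph{instance} is a graph $G$ with a collection $\mathcal S\subseteq 2^{V(G)}$ of subpopulations. Fix a family $\mathcal F$ of graphs.
\begin{enumerate}
\item $I_{\mathrm{WL}-k}$ is the sequence of $k$-WL color histograms of $G$.
\item $I_{\mathrm{BIC}}$ consists of the articulation points, bridges and biconnected components of $G$, up to relabeling of the vertices.
\item $I_{\mathrm{HOM}}$ is the vector $(\hom(F,G))_{F\in\mathcal F}$.
\item $I_{\mathrm{SBI}}$ consists of the Boolean functions $S\mapsto[S\in E(G)]$ and $S\mapsto[S\in\mathcal S]$ on $2^{V(G)}$, up to a common relabeling of the vertices.
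\item $I_{\mathrm{GI}}$ is the isomorphism class of $G$.
\end{enumerate}
We write $\Img(I)\subsetneq\Img(J)$ if the value of $J$ determines the value of $I$, and some two instances agree under $I$ but differ under $J$.
\end{definition}

Three points are left implicit in \cite{pal}, and we fix them as follows.

First, the invariants take values in different spaces. Inclusion of images therefore means comparison of distinguishing power, which is how the proof in \cite{pal} uses it.

Second, SBI must record the edges in order to determine $I_{\mathrm{GI}}$, and we use the edge function of \cite[Theorem 1]{pal}. To be strictly stronger, it must also depend on data beyond the isomorphism class of $G$, namely $\mathcal S$. To work with a single Boolean function, restrict to instances in which the two-element members of $\mathcal S$ are exactly the edges. The proof below applies unchanged.

Third, $\mathcal F$ cannot be arbitrary. The first step fails for $\mathcal F=\mathcal T_k$ by \cite{dvorak}, and the second fails for the family of all graphs by \cite{lovasz}. The GNN families of \cite{beyond}, which \cite{pal} invokes, have bounded treewidth. They also contain every pattern whose count they determine, so by \cite{dvorak} such a family can be strictly stronger than $k$-WL only if it properly contains $\mathcal T_k$. The hypothesis below thus includes every one of those families for which the hierarchy can hold.

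\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $\mathcal T_k\subsetneq\mathcal F\subseteq\mathcal T_\ell$ for some $\ell$. Then
\[
\Img(I_{\mathrm{WL}-k})\subsetneq\Img(I_{\mathrm{HOM}})\subsetneq\Img(I_{\mathrm{GI}})\subsetneq\Img(I_{\mathrm{SBI}})
\]
and $\Img(I_{\mathrm{BIC}})\subsetneq\Img(I_{\mathrm{SBI}})$.
\end{theorem}

\begin{proof}
When only a graph $G$ is specified, take $\mathcal S=E(G)$.

\textbf{1.} \emph{WL and homomorphism counts.} Since $\mathcal T_k\subseteq\mathcal F$, Theorem~\ref{thm:wl} shows that $I_{\mathrm{HOM}}$ determines $I_{\mathrm{WL}-k}$. Apply Theorem~\ref{thm:parity} to any $F\in\mathcal F\setminus\mathcal T_k$. The two graphs obtained differ under $I_{\mathrm{HOM}}$, and by Theorem~\ref{thm:wl} they agree under $I_{\mathrm{WL}-k}$.

\textbf{2.} \emph{Homomorphism counts and isomorphism.} Isomorphic graphs have equal counts. Apply Theorem~\ref{thm:parity} with $\ell$ in place of $k$ and $F=K_{\ell+2}$. The two graphs obtained agree under $I_{\mathrm{HOM}}$, since $\mathcal F\subseteq\mathcal T_\ell$. They are not isomorphic, since their counts from $K_{\ell+2}$ differ.

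\textbf{3.} \emph{Isomorphism and SBI.} A relabeling that preserves $S\mapsto[S\in E(G)]$ is a graph isomorphism, so $I_{\mathrm{SBI}}$ determines $I_{\mathrm{GI}}$. Take any graph $G$ with at least three vertices, once with $\mathcal S=E(G)$ and once with $\mathcal S=E(G)\cup\{V(G)\}$. These instances agree under $I_{\mathrm{GI}}$. They differ under $I_{\mathrm{SBI}}$, because relabeling preserves $|\mathcal S|$.

\textbf{4.} \emph{Biconnectivity and SBI.} The invariant $I_{\mathrm{BIC}}$ is determined by $I_{\mathrm{GI}}$, and hence by $I_{\mathrm{SBI}}$. The two instances of step 3 agree under $I_{\mathrm{BIC}}$ and differ under $I_{\mathrm{SBI}}$.
\end{proof}

Step 1 uses only $\mathcal T_k\subsetneq\mathcal F$, and step 2 uses only $\mathcal F\subseteq\mathcal T_\ell$. For families of unbounded treewidth, which we do not treat, step 2 depends on the family. It fails for the $2$-degenerate graphs \cite{dvorak} and holds for every proper minor-closed class \cite{vortex}.

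\section{Conclusion}
We proved the expressivity hierarchy from an exchange argument on a tree, a parity count and polynomial interpolation. The proof uses no counting logic, games or havens, and it does not need Menger's theorem or the theory of oddomorphisms and minors. The saving comes from one observation: a certificate that $L$ separates the parity graphs of $F$ turns any tree decomposition of $L$ into a pointer system for the chosen component of $F$.

\end{document}
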